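# How Strong Can a Higher-Order Dependence Be? Extremal Cross-Moments and HSIC in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-dimensional expansion of the Hilbert-Schmidt independence criterion (HSIC) starts at the first nonvanishing cross-moment of two random vectors. We ask how large this cross-moment can be. For Gaussian, spherical or Rademacher vectors of dimensions $p$ and $q$, we prove that a first cross-moment of bidegree $(s_1,s_2)$, $s_1\le s_2$, has squared norm $O\{\min(p,q)^{\lfloor s_1/2\rfloor+1}\}$, whatever the joint law. Couplings built from BCH codes attain this bound when $s_1$ divides $s_2$, and when $s_1$ is odd and $s_2$ is large. When $s_1$ is even, $s_2$ is odd and $p\le q$, a full power of the dimension is lost, up to logarithms. For spherical data, we deduce in these cases the smallest sample size at which the usual HSIC tests detect some dependence of the given order. For optimally chosen polynomial kernels and comparable dimensions, we find this sample size for every pair of orders, up to logarithms.

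## 1 Introduction

Let $x\in\mathbb R^p$ and $y\in\mathbb R^q$ be random vectors. With suitable kernels and fixed dimensions, the HSIC test of Gretton et al. (2007) eventually detects any dependence between them. When the dimensions grow, what it detects depends on the sample size $n$.

Zhu et al. (2020) showed that HSIC reduces to a measure of linear dependence in very high dimensions. Gao et al. (2021) exhibited nonlinear alternatives that the distance correlation detects in moderate dimensions. Han & Shen (2021) computed the asymptotic power for jointly Gaussian data, and Yan & Zhang (2023) found a hierarchy of moments for kernel two-sample tests.

Zhang, Zhang & Zhou (2023), henceforth ZZZ, studied joint laws for which $\mathrm{cov}(x^{\otimes a},y^{\otimes b})$ vanishes unless $a\ge s_1$ and $b\ge s_2$. We say that such a law has *order* $(s_1,s_2)$. When the norms of the vectors are constant, the leading term of their expansion of HSIC is a multiple of
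$$p^{-s_1}q^{-s_2}\,\|\mathrm{cov}(x^{\otimes s_1},y^{\otimes s_2})\|_F^2 .\tag{1}$$
For standardized, weakly dependent coordinates, their estimate bounds the squared norm in (1) by $O(p^{s_1/2}q^{s_2/2})$. Inserting this into a sufficient condition for consistency leads them to the sample size $p^{s_1-1}q^{s_2-1}$.

The hypothesis that removes the earlier terms of the expansion also constrains the surviving term, since all moments must come from one probability measure. This suggests our question: **how large can a first nonvanishing cross-moment be?** To illustrate the answer, let both vectors be uniform on a sphere in $\mathbb R^d$.

- At order $(s,s)$, the largest squared norm in (1) is of order $d^{\lfloor s/2\rfloor+1}$, compared with the earlier bound $d^s$.
- It is of order $d^2$ at orders $(2,2)$ and $(2,4)$. At order $(2,3)$ it lies between $d\log d$ and $d\log^3d$, up to constants.

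Our contributions are the following.

1. We bound the first cross-moment over all couplings, give matching constructions, and identify the parity effect just described.
2. We strengthen the level inequality of Gaussian analysis for densities that match Gaussian moments.
3. We determine best-case sample sizes for HSIC. At order $(s,s)$ they are $d^{\lceil 3s/2\rceil-2}$ for the usual kernels and $d^{\lfloor(s-1)/2\rfloor}$ for optimally chosen ones.

Some special cases have a history. Order $(1,1)$ is a Gromov–Wasserstein problem, solved exactly for spheres by Arya et al. (2023). When $y$ is obtained from $x$ by flipping signs according to a linear code, order $(s,s)$ reduces to the classical problem of counting minimum-weight codewords (MacWilliams & Sloane, 1977). Using BCH codes to obtain limited independence is also classical (Alon et al., 1986). For arbitrary couplings, we know of no earlier bound beyond that of ZZZ and the dimension count $O\{\min(p^{s_1},q^{s_2})\}$.

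Section 2 fixes notation, Section 3 treats cross-moments, and Section 4 treats HSIC. Section 5 gives examples and Section 6 lists what remains open. The Supplement contains the proofs.

## 2 Preliminaries

Write
$$m=\min(p,q),\qquad d=\max(p,q),\qquad k_i=\lfloor (s_i-1)/2\rfloor .$$
Orders and degrees are fixed, and $m$ is sufficiently large. Constants in $\lesssim$ and $\asymp$ never depend on the dimensions or the coupling.

We consider three pairs of marginals: *Gaussian* (standard normal), *spherical* (uniform on the spheres of radii $\sqrt p$ and $\sqrt q$), and *Rademacher* (uniform on $\{\pm1\}^p$ and $\{\pm1\}^q$). Polynomials are dense in $L^2$ of each marginal. A coupling therefore has order $(s_1,s_2)$ exactly when
$$E(x^{\otimes a}\mid y)=E x^{\otimes a}\quad(a<s_1),\qquad E(y^{\otimes b}\mid x)=E y^{\otimes b}\quad(b<s_2).\tag{2}$$
We do not require the next moment to be nonzero, so a coupling of one order also has every smaller order. Define
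$$M(s_1,s_2)=\sup\|\mathrm{cov}(x^{\otimes s_1},y^{\otimes s_2})\|_F^2,$$
where the supremum is over couplings satisfying (2).

Let $\mathrm{He}_a(x)$ be the Hermite tensor, that is, the $a$-th derivative of $\theta\mapsto\exp(\theta^{T}x-\|\theta\|^2/2)$ at zero. For Gaussian marginals and $a,b\ge1$, put
$$W_{ab}=\|E\{\mathrm{He}_a(x)\otimes \mathrm{He}_b(y)\}\|_F^2 .$$
This is $a!\,b!$ times the sum of squared covariances between the orthonormal Hermite polynomials of degree $a$ in $x$ and of degree $b$ in $y$. Under (2), $W_{ab}=0$ unless $a\ge s_1$ and $b\ge s_2$, and $W_{s_1s_2}$ is the squared norm in (1).

For kernels $K$ and $L$, let $H_x$ and $H_y$ be their doubly centered versions. With independent copies $(x_i,y_i)$ of $(x,y)$,
$$\mathrm{HSIC}(x,y)=E\{H_x(x_1,x_2)H_y(y_1,y_2)\},\qquad
\mathrm{hCorr}^2=\frac{\mathrm{HSIC}(x,y)}{\{\mathrm{HSIC}(x,x)\mathrm{HSIC}(y,y)\}^{1/2}} .$$
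The sample version $\mathrm{hCorr}_n^2$ replaces each HSIC by its unbiased $U$-statistic $\mathrm{HSIC}_n$. As in ZZZ, the test compares $2^{-1/2}n\,\mathrm{hCorr}_n^2$ with an upper standard normal quantile.

## 3 Extremal Cross-Moments in High Dimensions

**Theorem 1.** *Let $s_1\le s_2$, and take any of the three pairs of marginals.*

1. *We have $M(s_1,s_2)\lesssim m^{\lfloor s_1/2\rfloor+1}$. The reverse inequality holds if $s_1$ divides $s_2$, and also if $s_1$ is odd and $s_2\ge s_1(s_1-1)$.*
2. *Suppose that $s_1$ is even, $s_2$ is odd and $p\le q$. Then*
$$M(s_1,s_2)\lesssim m^{s_1/2}(\log d)^{s_2}.$$
*Moreover, $M(s_1,s_2)\gtrsim m^{s_1/2}$ if $s_2\ge(s_1-1)(s_1-2)$, and $M(2,s_2)\gtrsim m\log m$.*

Part 1 involves only the smaller dimension and the smaller degree, even when they belong to different vectors. The last assertion of part 2 shows that the logarithmic factor cannot be removed entirely.

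The upper bound in part 1 comes from an inequality for a single density.

**Lemma 1.** *Let $g$ be standard normal in any dimension. Let $\phi\in L^2$ be a probability density relative to the law of $g$, with the same moments as $g$ up to order $2k$. Then, for $b\ge k$,*
$$\|E\{\phi(g)\mathrm{He}_b(g)\}\|_F^2\le C_b\,(1+\log\|\phi\|_2)^{b-k}.$$

The case $k=0$ is the classical level inequality (O'Donnell, 2014, Section 9.5). Each pair of matched moments saves one power of the logarithm. For $b=2k+1$ and $b=2k+2$ the exponent is optimal, since a smaller one would contradict Theorem 1 at order $(b,b)$.

HSIC involves cross-moments of all degrees, and the next result controls them.

**Proposition 1.** *For Gaussian marginals, a coupling of order $(s_1,s_2)$, and $a\ge s_1$, $b\ge s_2$:*

1. $W_{ab}\lesssim m^{\min(a-k_1,\;b-k_2)}$;
2. $W_{ab}\lesssim p^{\lceil a/2\rceil}(\log d)^b$ *if* $b=2k_2+1$;
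3. $W_{ab}\lesssim d^{(a+b)/2-k_2}(\log d)^b$.

To prove parts 2 and 3, we split the $x$-factors into two halves and show that each $y$-factor can be absorbed into one half at logarithmic cost. If there are $2k_2+1$ such factors, one half receives at most $k_2$ of them. By (2), that half has a bounded second-moment matrix. This is the source of the parity effect.

The absorption step is a dual form of the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991), whose iteration goes back to Haagerup & Pisier (1993). Related Fourier inequalities for matrix-valued functions, in the trace norm and without moment constraints, appear in Ben-Aroya et al. (2008) and Briët et al. (2014).

The lower bounds come from the following constructions.

**Proposition 2.** *Take Rademacher marginals.*

1. *Let $1\le r\le\min(s_1,s_2)$ and $k\ge0$ be integers with $(2k+2)\lfloor s_i/r\rfloor\ge s_i$ for $i=1,2$. Then $M(s_1,s_2)\gtrsim m^{r-k}$.*
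2. *For odd $s_2\ge3$, $M(2,s_2)\gtrsim m\log m$.*

The choices $(r,k)=(3,1)$ and $(4,2)$ also give the lower bound $m^2$ at orders $(3,4)$ and $(4,5)$. This matches the upper exponents in Theorem 1.

## 4 Statistical Consequences in High Dimensions

In this section the marginals are spherical. This removes the terms involving $\|x\|$ and $\|y\|$ from the expansion of ZZZ. We first consider the following kernels.

(K) $K(x_1,x_2)=\sum_{j\ge0}\alpha_j(x_1^Tx_2/p)^j$ and $L(y_1,y_2)=\sum_{j\ge0}\alpha'_j(y_1^Ty_2/q)^j$, where the coefficients are fixed, positive and summable.

Condition (K) covers Gaussian and Laplacian kernels whose bandwidths are fixed multiples of $\sqrt p$ and $\sqrt q$, the scale of the median heuristic. It also covers the distance correlation, because $2-\sqrt{1-u}$ has positive, summable Taylor coefficients.

**Theorem 2.** *Assume (K), $s_1\le s_2$, and $d\le m^A$ for a fixed $A$. Let $\rho^*$ be the supremum of $\mathrm{hCorr}^2$ over couplings of order $(s_1,s_2)$. Then*
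$$M(s_1,s_2)\lesssim p^{s_1-1/2}q^{s_2-1/2}\rho^*\lesssim m^{\lfloor s_1/2\rfloor+1}.$$
*If $s_1$ is even, $s_2$ is odd and $p\le q$, the right side can be replaced by $m^{s_1/2}(\log d)^{s_2}$.*

We next let the kernels depend on the dimensions and on the coupling. A kernel is isotropic if it is a function of the distance between its arguments.

**Theorem 3.** *Let $s=\max(s_1,s_2)$ and $k=\max(k_1,k_2)$. Consider couplings of order $(s_1,s_2)$ and nonconstant, square-integrable isotropic kernels.*

1. *Uniformly over all such kernels, $|\mathrm{hCorr}^2|\lesssim p^{-k_1/2}q^{-k_2/2}$.*
2. *If $p\asymp q$, then $|\mathrm{hCorr}^2|\lesssim d^{-k}(\log d)^D$, uniformly over kernels that are polynomials of degree at most $D$ in the inner product.*
3. *If $p\asymp q$, some coupling has $\mathrm{hCorr}^2\gtrsim d^{-k}$ for the kernels $(x_1^Tx_2)^s$ and $(y_1^Ty_2)^s$. The same holds for the Gaussian kernels $\exp\{-\|x_1-x_2\|^2/(2\sqrt p)\}$ and $\exp\{-\|y_1-y_2\|^2/(2\sqrt q)\}$.*

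Part 1 bounds the maximal correlation between $\|x_1-x_2\|$ and $\|y_1-y_2\|$. It is an analogue, for dependence, of the bounds of Rao (1947) and Delsarte et al. (1977) on the size of a design. By part 3, it is sharp when $p\asymp q$ and $k_1=k_2$. Parts 2 and 3 match up to logarithms for every pair of orders when $D\ge s$. Thus, with the best polynomial kernels, only the larger order affects the exponent.

A standard $U$-statistic calculation converts these bounds into sample sizes. For jointly Gaussian data, Han & Shen (2021) give a more precise result of this kind.

**Proposition 3.** *Let the kernels be positive definite, with $EH_x^4\lesssim(EH_x^2)^2$ and $EH_y^4\lesssim(EH_y^2)^2$. Write $\rho=\mathrm{hCorr}^2$. Along any sequence of couplings with $n,m\to\infty$,*
$$n\,\mathrm{hCorr}^2_n=n\rho\{1+o_P(1)\}+O_P(1+\sqrt{n\rho}).$$
*If (K) holds, the couplings have order $(s_1,s_2)$ with $\max(s_1,s_2)\ge3$, and $n\rho\to0$, then $2^{-1/2}n\,\mathrm{hCorr}_n^2\to N(0,1)$ in distribution.*

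The moment condition holds under (K) and for the kernels in parts 2 and 3 of Theorem 3.

In the setting of Theorem 2, suppose that $s_2\ge3$ and that part 1 of Theorem 1 is sharp. The critical sample size is then
$$n^*=\frac{p^{s_1-1/2}\,q^{s_2-1/2}}{\min(p,q)^{\lfloor s_1/2\rfloor+1}} .$$
If $n/n^*\to0$, the power tends to the nominal level uniformly over all couplings of order $(s_1,s_2)$. If $n/n^*\to\infty$, some such coupling is detected with probability tending to one. In particular, $p^{s_1-1}q^{s_2-1}=o(n)$ is not necessary for consistency with spherical data.

## 5 Examples

**Example 1.** Let $d$ be a power of two and let $x$ be Rademacher. Multiply $x$ coordinatewise by an independent random row of the Sylvester–Hadamard matrix, and then by an independent random sign, to obtain $y$.

Index the coordinates by $\mathbb F_2^{\log_2d}$. The products of the $x$-coordinates and of the $y$-coordinates over a nonempty set $A$ are equal if $|A|$ is even and its elements sum to zero. All other pairs of products are uncorrelated. The coupling therefore has order $(4,4)$, with $d(d-1)(d-2)/24$ perfectly correlated quadruples. By Theorem 1, it is extremal up to a constant.

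**Example 2.** Table 1 evaluates the results for $p=q=d$. Its entries follow from Sections 3 and 4 and involve no simulation.

Table 1: Exponents of $d$, ignoring logarithms. The last two columns give the smallest sample size at which the statistic can diverge.

| $(s_1,s_2)$ | $M$: ZZZ bound | $M$: true | $n$: ZZZ | $n$: kernels (K) | $n$: best polynomial kernels |
|---|---|---|---|---|---|
| (1,3) | 2 | 1 | 2 | 2 | 1 |
| (2,2) | 2 | 2 | 2 | 1 | 0 |
| (2,3) | 5/2 | 1 | 3 | 3 | 1 |
| (2,4) | 3 | 2 | 4 | 3 | 1 |
| (3,3) | 3 | 2 | 4 | 3 | 1 |
| (4,4) | 4 | 3 | 6 | 4 | 1 |
| (4,5) | 9/2 | 2 | 7 | 6 | 2 |
| (6,6) | 6 | 4 | 10 | 7 | 2 |

## 6 Conclusion and Discussion

A dependence that is invisible to low moments must also be weak at the first moment that reveals it. This limits HSIC even against the most favorable alternative. The limit is set by the smaller dimension and by the arithmetic of the two orders.

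We have not determined $M(s_1,s_2)$ for every pair. For $p\le q$ and each fixed $s_1$, finitely many $s_2$ fall below the thresholds in Theorem 1. In addition, when both orders are even and $s_1$ does not divide $s_2$, our bounds for large $s_2$ leave the exponent between $s_1/2$ and $s_1/2+1$. For $s_1\le4$, the unresolved pairs are $(3,5)$ and $(4,s_2)$ with $s_2\equiv2\pmod4$. The mixed-parity case with $q\ll p$ and its exact logarithmic factor also remain open. Finally, Section 4 makes no claim about unnormalized data, whose norms can carry further dependence.

## References

Alon, N., Babai, L. & Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.

Arya, S., Auddy, A., Edmonds, R., Lim, S., Mémoli, F. & Packer, D. (2023). The Gromov–Wasserstein distance between spheres. arXiv:2306.10586.

Ben-Aroya, A., Regev, O. & de Wolf, R. (2008). A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*.

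Briët, J., Dvir, Z., Hu, G. & Saraf, S. (2014). Lower bounds for approximate LDC. arXiv:1402.6952.

Delsarte, P., Goethals, J.-M. & Seidel, J. J. (1977). Spherical codes and designs. *Geom. Dedicata* 6.

Gao, L., Fan, Y., Lv, J. & Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.* 49.

Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B. & Smola, A. (2007). A kernel statistical test of independence. *NIPS*.

Haagerup, U. & Pisier, G. (1993). Bounded linear operators between C\*-algebras. *Duke Math. J.* 71.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.

Han, Q. & Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.

Lust-Piquard, F. & Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. *Ark. Mat.* 29.

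MacWilliams, F. J. & Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Müller, C. (1966). *Spherical Harmonics*. Springer.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Rao, C. R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. R. Stat. Soc.* 9.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Yan, J. & Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110.

Zhang, T., Zhang, Y. & Zhou, T. (2023). Statistical insights into HSIC in high dimensions. *NeurIPS*.

Zhu, C., Zhang, X., Yao, S. & Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.* 48.

# Supplement

## S.1 Proof of Theorem 1

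We use Propositions 1 and 2, which are proved independently below.

Start with a Rademacher coupling. Multiply the coordinates of $x$ and $y$ by the absolute coordinates of two independent spherical vectors. This gives a spherical coupling. Similarly, multiplying the vectors of any spherical coupling by independent radii $\chi_p/\sqrt p$ and $\chi_q/\sqrt q$ gives a coupling with Gaussian marginals.

Both operations multiply each entry of $\mathrm{cov}(x^{\otimes a},y^{\otimes b})$ by a factor lying between two positive constants that depend only on $a$ and $b$. Hence they preserve the order, and
$$M_{\rm Rademacher}\lesssim M_{\rm spherical}\lesssim M_{\rm Gaussian}.$$

The upper bounds now follow from parts 1 and 2 of Proposition 1, since $s_1-k_1=\lfloor s_1/2\rfloor+1$.

For the lower bounds, apply part 1 of Proposition 2 with $k=k_1$. If $s_1$ divides $s_2$, take $r=s_1$, which is allowed because $2k_1+2\ge s_1$.

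In the other cases let $r$ be the largest odd integer not exceeding $s_1$. Then $2k_1+2=r+1\ge s_1$. The hypothesis reads $s_2\ge r(r-1)$, so $w=\lfloor s_2/r\rfloor\ge r-1$ and $(r+1)w\ge rw+r-1\ge s_2$. The exponent is $r-k_1=(r+1)/2$, as claimed. The bound $m\log m$ is part 2 of Proposition 2. $\square$

## S.2 Proof of Lemma 1

We use two elementary facts. Let $g_1,\dots,g_t$ be independent standard normal vectors, $z=t^{-1/2}\sum g_i$, and $b=\sum j_i$. Differentiating the conditional expectation of the generating functions gives
$$E\{\mathrm{He}_{j_1}(g_1)\otimes\dots\otimes \mathrm{He}_{j_t}(g_t)\mid z\}=t^{-b/2}\mathrm{He}_b(z).\tag{S1}$$
Next, if $Z\ge1$, Markov's inequality gives $P(\log Z>\log EZ+u)\le e^{-u}$. Therefore
$$E(1+\log Z)^j\le C_j(1+\log EZ)^j.\tag{S2}$$

First let $k=0$, and put $r=2+\log\|\phi\|_2$. Interpolation gives $\|\phi\|_{r/(r-1)}\le\|\phi\|_2^{2/r}\le e^2$. For a unit tensor $T$, Gaussian hypercontractivity gives $\|\langle T,\mathrm{He}_b\rangle\|_r\le(r-1)^{b/2}\sqrt{b!}$. Hölder's inequality proves this case.

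For general $k$, let $g,g'$ be independent standard normal vectors. Define
$$\bar\phi(u)=E\,\phi\Big(\frac{u+g'}{\sqrt2}\Big),\qquad
\phi_u(v)=\frac{\phi\{(u+v)/\sqrt2\}}{\bar\phi(u)},\qquad
V(u)=E\{\phi_u(g')\mathrm{He}_{b-k}(g')\}.$$
Both $\bar\phi$ and $\phi_u$ are densities. Let $\bar E$ denote expectation when $u$ has density $\bar\phi$ relative to the Gaussian measure. Jensen's inequality gives $\bar E\|\phi_u\|_2\le\|\phi\|_2$. Applying the case $k=0$ to $\phi_u$, and then (S2), we obtain
$$\bar E\|V(u)\|_F^2\lesssim(1+\log\|\phi\|_2)^{b-k}.$$

By (S1), $\bar E\,\mathrm{He}_j(u)=2^{-j/2}E\{\phi(g)\mathrm{He}_j(g)\}=0$ for $1\le j\le2k$. The normalized Hermite polynomials of degree $k$ thus remain orthonormal under $\bar E$. Again by (S1),
$$2^{-b/2}E\{\phi(g)\mathrm{He}_b(g)\}=\bar E\{\mathrm{He}_k(u)\otimes V(u)\}.$$
Bessel's inequality bounds the squared norm of the right side by $k!\,\bar E\|V(u)\|_F^2$. $\square$

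## S.3 Proof of Proposition 1

**Part 1.** Put $x'=(x+f)/\sqrt2$ and $y'=(y+g)/\sqrt2$, where $f,g$ are standard normal and independent of each other and of $(x,y)$. By Mehler's formula, this multiplies the Hermite cross-moments of bidegree $(a,b)$ by $2^{-(a+b)/2}$. In particular, it preserves the order.

Let $h_\mu$ denote the orthonormal Hermite polynomials, including the constant. Bessel's inequality in $\nu$ gives
$$\sum_{\mu,\nu}\{Eh_\mu(x')h_\nu(y')\}^2\le\sum_\mu2^{-|\mu|}=2^p.$$
Likewise, the sum is at most $2^q$. The conditional expectation operator between $x'$ and $y'$ is therefore Hilbert-Schmidt. Its kernel $\psi$ is the density of $(x',y')$ relative to the product measure, and $\|\psi\|_2^2\le2^m$.

Almost every conditional density $\psi(x',\cdot)$ matches the Gaussian moments up to order $2k_2$. Bessel's inequality in $x'$, Lemma 1 and (S2) yield
$$W_{ab}\lesssim E\|E\{\mathrm{He}_b(y')\mid x'\}\|_F^2\lesssim E\{1+\log\|\psi(x',\cdot)\|_2\}^{b-k_2}\lesssim m^{b-k_2}.$$
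Exchanging $x$ and $y$ completes part 1.

For the other parts we need two lemmas.

**Lemma S1.** *Let $\mathcal H$ be an $N$-dimensional space of random variables on which $\|f\|_\infty\le\Lambda\|f\|_2$. Let $\Pi$ be the $L^2$ projection onto $\mathcal H$, and let $(Z_1,\dots,Z_q)$ be standard normal on the same probability space. There are linear maps $R_c$ on $\mathcal H$ such that*
$$\Pi(Z_cf)=R_cf+R_c^*f\quad(f\in\mathcal H),\qquad \sum_cR_c^*R_c\preceq\kappa I,$$
*where $\kappa=(1+u)^2$ and $u=\{2\log(2N\Lambda^2)\}^{1/2}$.*

*Proof.* Let $e$ be the vector formed by an orthonormal basis of $\mathcal H$. The tuples $(R_c+R_c^T)_c$ with $\sum R_c^TR_c\preceq\kappa I$ form a compact convex set. We must show that it contains $(E Z_cee^T)_c$.

Take symmetric matrices $A_c$, not all zero, and put $\Delta=(\sum A_c^2)^{1/2}$. Each $A_c$ vanishes on $\ker\Delta$, and all inverses below are taken on the range of $\Delta$. The choice $R_c=\sqrt\kappa A_c\Delta^{-1}$ shows that the support function of the set at $(A_c)$ is at least $2\sqrt\kappa\,\mathrm{tr}\Delta$. By separation, it suffices to prove
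$$E\Big\{e^T\Big(\sum_c Z_cA_c\Big)e\Big\}\le2\sqrt\kappa\,\mathrm{tr}\Delta.\tag{S3}$$

Let $\Gamma=\Delta+\sum A_c\Delta^{-1}A_c$ and $B_c=\Gamma^{-1/2}A_c\Gamma^{-1/2}$. Then $\mathrm{tr}\,\Gamma=2\,\mathrm{tr}\Delta$. Since $\Gamma^{-1}\preceq\Delta^{-1}$, we also have $\sum B_c^2\preceq I$. For $B=\sum Z_cB_c$, Theorem 1.2 of Tropp (2012), applied to $\pm B$, gives
$$P(\|B\|_{op}>v)\le2Ne^{-v^2/2}.$$

The variable $w=e^T\Gamma e/\mathrm{tr}\,\Gamma$ is a convex combination of squares of unit vectors of $\mathcal H$. Thus $Ew=1$ and $0\le w\le\Lambda^2$. The left side of (S3) is at most $\mathrm{tr}\,\Gamma\cdot E(w\|B\|_{op})$, and
$$E(w\|B\|_{op})\le u+\Lambda^2\int_u^\infty2Ne^{-v^2/2}\,dv\le u+1 .\qquad\square$$

Now let $g_1,\dots,g_t$ be independent standard normal vectors in $\mathbb R^q$, and write $g_S=\bigotimes_{j\in S}g_j$ and $[t]=\{1,\dots,t\}$. For a random vector $\xi$, which may depend on them arbitrarily, define
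$$\tau(\xi)=1+E\|\xi\|^2,\qquad
\beta_S(\xi)=1+\max_{S'\subseteq S}\ \sup_{\|T\|_F=1}E\langle T,\xi\otimes g_{S'}\rangle^2 .$$

**Lemma S2.** *Suppose that the dimensions and the absolute coordinates of $\xi$ and $\eta$ are at most $d^A$. Then*
$$\|E(\xi\otimes\eta\otimes g_{[t]})\|_F^2\le C_{A,t}(\log d)^t\max_{S\subseteq[t]}\min\{\beta_S(\xi)\tau(\eta),\ \tau(\xi)\beta_{[t]\setminus S}(\eta)\}.$$

*Proof.* We use induction on $t$, for all $A$ at once. For $t=0$, sum $\|E\xi\eta_j\|^2\le\beta_\emptyset(\xi)E\eta_j^2$ over $j$, and use symmetry.

Let $t\ge1$, and let $N$ be the total number of coordinates of $\xi$ and $\eta$. Add to each coordinate an independent random sign times $N^{-1/2}$. This leaves the tensor unchanged and at most doubles each $\tau$ and $\beta_S$.

Condition on $\mathcal G=\sigma(g_1,\dots,g_{t-1})$. The vector $g_t$ is still standard normal, and the conditional Gram matrix of the $N$ coordinates is at least $I/N$. Their span $\mathcal H$ therefore satisfies Lemma S1 with a deterministic $\Lambda\le d^{O(1)}$, so that $\kappa\lesssim\log d$. Choose the maps $R_c$ measurably by taking the solution of least Frobenius norm.

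Define $\xi'=(R_c\xi_i)_{i,c}$ and $\eta'=(R_c\eta_j)_{j,c}$. Their dimensions and coordinates are again bounded by $d^{O(1)}$, and
$$E(\xi_i\eta_jg_{tc}\mid\mathcal G)=E(\xi'_{ic}\eta_j+\xi_i\eta'_{jc}\mid\mathcal G).$$
Up to the order of its indices, the tensor is thus
$$E(\xi'\otimes\eta\otimes g_{[t-1]})+E(\xi\otimes\eta'\otimes g_{[t-1]}).\tag{S4}$$

The bound on $\sum R_c^*R_c$ gives $\tau(\xi')\le\kappa\tau(\xi)$. Next, take $S'\subseteq[t-1]$ and a tensor $T$ with slices $T_c$. Conditionally on $\mathcal G$, the variables $f_c=\langle T_c,\xi\otimes g_{S'}\rangle$ belong to $\mathcal H$, and
$$\langle T,\xi'\otimes g_{S'}\rangle=\sum_cR_cf_c=\Pi\Big(\sum_cg_{tc}f_c\Big)-\sum_cR_c^*f_c .$$
The second moment of this variable is at most $2E(\sum_c g_{tc}f_c)^2+2\kappa\sum_cEf_c^2$. Hence $\beta_S(\xi')\le4\kappa\beta_{S\cup\{t\}}(\xi)$ for $S\subseteq[t-1]$.

The same bounds hold for $\eta'$. Apply the induction hypothesis to both terms of (S4). Each product inside the minimum contains exactly one primed vector, so it gains a factor of at most $4\kappa$. $\square$

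**Parts 2 and 3.** Write $x=a^{-1/2}\sum_{i\le a}f_i$ and $y=b^{-1/2}\sum_{j\le b}g_j$, where each family consists of independent standard normal vectors. Generate the deviations of the two families from their averages independently of each other and of $(x,y)$.

Let $\xi$ be the tensor product of the first $\lfloor a/2\rfloor$ vectors $f_i$, and let $\eta$ be that of the others. An empty product equals one. By (S1),
$$W_{ab}=a^ab^b\|E(\xi\otimes\eta\otimes g_{[b]})\|_F^2 .$$
Multiply $\xi$ and $\eta$ by the indicator that all $\|f_i\|^2\le4d$. The complementary event has probability $O(e^{-cd})$, so the tensor changes by $O(1)$ in norm. Lemma S2 now applies, with $\tau(\xi)\lesssim p^{\lfloor a/2\rfloor}$ and $\tau(\eta)\lesssim p^{\lceil a/2\rceil}$.

Averaging a polynomial of degree at most $2k_2$ in $(g_j)$ over the deviations leaves a polynomial of degree at most $2k_2$ in $y$. By (2), its conditional mean given $(f_i)$ is constant. Thus $g_S$ has conditional second-moment matrix $I$ whenever $|S|\le k_2$. Since $E\xi\xi^T\preceq I$ and $E\eta\eta^T\preceq I$, we get $\beta_S(\xi),\beta_S(\eta)\le2$ for such $S$.

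For larger $S$, apply the Cauchy–Schwarz inequality in $|S|-k_2$ of the factors. All $\|g_j\|^2$ are at most $4d$ outside an event of probability $O(e^{-cd})$, which contributes $O(1)$. This gives $\beta_S(\xi),\beta_S(\eta)\lesssim d^{|S|-k_2}$.

If $S$ or its complement has at most $k_2$ elements, the minimum in Lemma S2 is $O(p^{\lceil a/2\rceil})$. This is always the case when $b=2k_2+1$, which proves part 2.

Otherwise, bound the minimum by the geometric mean, which is $O(p^{a/2}d^{b/2-k_2})$. Since $b\ge2k_2+1$, both bounds are $O(d^{(a+b)/2-k_2})$. This proves part 3. $\square$

## S.4 Proof of Proposition 2

Let $Q=2^\ell$ be the largest power of two with $Q\max(s_1,s_2)\le m$.

**Part 1.** For $A\subseteq\mathbb F_Q$, define the BCH syndrome
$$\sigma(A)=\sum_{u\in A}(u,u^3,\dots,u^{2k-1})\in\mathbb F_Q^k .$$
If $A$ is nonempty, $|A|$ is even and $\sigma(A)=0$, then $|A|\ge2k+2$. Indeed, squaring is additive in $\mathbb F_Q$, so all power sums of $A$ of orders $0,\dots,2k$ vanish. The Vandermonde determinant excludes $|A|\le2k+1$.

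Partition $\mathbb F_Q$ into $r$ classes of size at least $\lfloor Q/r\rfloor$. A transversal is a set with one element in each class. Some syndrome $\sigma_0$ is shared by at least $\lfloor Q/r\rfloor^rQ^{-k}$ transversals. Let $\mathcal C$ consist of

- the sets with syndrome $0$ that meet every class in an even number of points, and
- the sets with syndrome $\sigma_0$ that meet every class in an odd number of points.

This is a group under symmetric difference.

Write $s_1=\sum_{j\le r}a_j$ and $s_2=\sum_{j\le r}b_j$, with $a_j\ge\lfloor s_1/r\rfloor$ and $b_j\ge\lfloor s_2/r\rfloor$. Give each element of class $j$ its own $a_j$ coordinates of $x$ and $b_j$ coordinates of $y$. Let $x^A$ and $y^A$ be the products of the coordinates assigned to elements of $A$. The function
$$\sum_{A\in\mathcal C}x^Ay^A$$
is the sum of a group of characters. It is therefore a probability density relative to the uniform measure.

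For nonempty $A\in\mathcal C$, we have $\deg x^A\ge s_1$ and $\deg y^A\ge s_2$. For sets of the second kind this holds because $A$ meets every class. For sets of the first kind it follows from $|A|\ge2k+2$ and the hypothesis. Hence the marginals are uniform and (2) holds.

Each transversal in $\mathcal C$ gives a distinct entry equal to one in $\mathrm{cov}(x^{\otimes s_1},y^{\otimes s_2})$. There are $\gtrsim m^{r-k}$ of them.

**Part 2.** Let $s_2=2w+1$. Give each $u\in\mathbb F_2^\ell$ one coordinate of $x$ and $w$ coordinates of $y$. Reserve $\ell$ further coordinates $z_1,\dots,z_\ell$ of $y$, and take the density
$$\sum_{|A|\text{ even}}x^Ay^A\prod_{c\le\ell}z_c^{\sum_{u\in A}u_c}.$$
This is again the sum of a group of characters. Its nonconstant terms have $x$-degree at least two. Their $y$-degree is at least $2w+1$ when $|A|=2$, and at least $4w\ge2w+1$ when $|A|\ge4$. So the coupling has order $(2,s_2)$. The $\ell2^{\ell-1}$ edges of the hypercube give terms of bidegree exactly $(2,s_2)$. $\square$

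## S.5 Proof of Theorem 2

We use standard facts about spherical harmonics (Müller, 1966). Let $N_a$ and $N'_b$ be the dimensions of the spaces of harmonics of degrees $a$ and $b$ on the two spheres. They increase with the degree, and $N_a\asymp p^a$, $N_b'\asymp q^b$ for fixed degrees. Let $w_{ab}$ be the sum of squared covariances between orthonormal bases of these spaces.

Isotropic kernels act on these spaces by scalars $\lambda_a$ and $\mu_b$. Therefore
$$\mathrm{HSIC}(x,y)=\sum_{a,b\ge1}\lambda_a\mu_bw_{ab},\qquad \mathrm{HSIC}(x,x)=\sum_{a\ge1}\lambda_a^2N_a .\tag{S5}$$

A homogeneous harmonic polynomial of degree $a$ is an eigenfunction of the Ornstein–Uhlenbeck generator with eigenvalue $-a$. It is thus a combination of Hermite polynomials of degree $a$. Attaching independent radii as in Section S.1 preserves orthogonality, and changes norms and covariances by factors of order one. Hence $w_{ab}\lesssim W_{ab}$ for fixed $a,b$, and Proposition 1 applies to $w_{ab}$.

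Under (K), write $u=x_1^Tx_2/p$. Then $K=\alpha_0+\alpha_1u+O(u^2)$, so $\mathrm{HSIC}(x,x)\asymp p^{-1}$. Similarly $\mathrm{HSIC}(y,y)\asymp q^{-1}$. By bilinearity,
$$\mathrm{HSIC}(x,y)=\sum_{i,j\ge1}\alpha_i\alpha_j'\,p^{-i}q^{-j}\|\mathrm{cov}(x^{\otimes i},y^{\otimes j})\|_F^2 .\tag{S6}$$
Keeping the term $(s_1,s_2)$ proves the lower bound.

For the upper bounds, Mercer's theorem gives $\lambda_a\ge0$ and $\sum_a\lambda_aN_a=\sum_j\alpha_j$, and likewise for $L$. By (S5),
$$\mathrm{HSIC}(x,y)\lesssim\sup_{a\ge s_1,\,b\ge s_2}\frac{w_{ab}}{N_aN_b'} .$$
Bessel's inequality gives $w_{ab}\le\min(N_a,N'_b)$. Put $B=\lceil A\rceil(s_1+s_2)$. The terms with $\max(a,b)\ge B$ are then $O(m^{-B})=O(p^{-s_1}q^{-s_2})$.

For the finitely many other terms, part 1 of Proposition 1 gives
$$\frac{w_{ab}}{N_aN_b'}\lesssim p^{-a}q^{-b}m^{a-k_1}\le p^{-s_1}q^{-s_2}m^{s_1-k_1}.\tag{S7}$$
This proves the general upper bound.

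Finally, let $s_1$ be even, $s_2$ odd and $p\le q$. For $b>s_2$, the middle expression in (S7) is at most $p^{-k_1}q^{-s_2-1}\le p^{-s_1/2}q^{-s_2}$. For $b=s_2$, part 2 of Proposition 1 gives
$$\frac{w_{ab}}{N_aN_b'}\lesssim p^{-\lfloor a/2\rfloor}q^{-s_2}(\log d)^{s_2}\le p^{-s_1/2}q^{-s_2}(\log d)^{s_2}.\qquad\square$$

## S.6 Proof of Theorem 3

**Part 1.** Let $x,x'$ be conditionally independent copies given $y$, and put $u=x^Tx'/p$. Let $G_a$ be the Gegenbauer polynomial of the sphere, normalized by $G_a(1)=1$. For $a\ge1$, Parseval's identity and the addition formula give
$$\sum_{b\ge1}w_{ab}=N_a\,EG_a(u).$$
This vanishes for $a<s_1$.

Laplace's integral formula states that $G_a(u)=E_\zeta(u+i\zeta\sqrt{1-u^2})^a$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The base of the power has modulus at most one. So, uniformly over $a\ge s_1>2k_1$,
$$|G_a(u)|\le E_\zeta(u^2+\zeta^2)^{k_1}\lesssim u^{2k_1}+p^{-k_1}.$$
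By (2),
$$E(x^Tx')^{2k_1}=E\|E(x^{\otimes2k_1}\mid y)\|_F^2=E(x_1^Tx_2)^{2k_1}\lesssim p^{k_1}.$$
Hence $\sum_bw_{ab}\lesssim N_ap^{-k_1}$ uniformly in $a$. Symmetrically, $\sum_aw_{ab}\lesssim N_b'q^{-k_2}$. The Cauchy–Schwarz inequality in (S5) now yields
$$\mathrm{HSIC}(x,y)^2\le\sum_{a,b}\lambda_a^2w_{ab}\sum_{a,b}\mu_b^2w_{ab}\lesssim p^{-k_1}q^{-k_2}\,\mathrm{HSIC}(x,x)\,\mathrm{HSIC}(y,y).$$

**Part 2.** By (S5),
$$|\mathrm{hCorr}^2|\le\sum_{1\le a,b\le D}\frac{w_{ab}}{(N_aN_b')^{1/2}}.$$
Apply part 3 of Proposition 1, exchanging $x$ and $y$ if $k_1>k_2$.

**Part 3.** Theorem 1 provides a coupling of order $(s,s)$ with $\|\mathrm{cov}(x^{\otimes s},y^{\otimes s})\|_F^2\gtrsim d^{s-k}$. It also has order $(s_1,s_2)$.

Put $U=x_1^Tx_2/\sqrt p$ and $V=y_1^Ty_2/\sqrt q$. Up to scalar factors, the two pairs of kernels are $(U^s,V^s)$ and $(e^U,e^V)$. Their variances are bounded, because $Ee^{\theta U}\le e^{\theta^2/2}$ and likewise for $V$. Expanding as in (S6) and keeping the term $(s,s)$ gives
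$$\mathrm{HSIC}(x,y)\gtrsim(pq)^{-s/2}d^{s-k}\gtrsim d^{-k}.\qquad\square$$

## S.7 Proof of Proposition 3

Rescale the kernels so that $EH_x^2=EH_y^2=1$. The unbiased estimator is unchanged by double centering. This algebraic identity is equation (S.1) of ZZZ. Thus $\mathrm{HSIC}_n(x,y)=T_1-2T_2+T_3$, where the $T_i$ are the $U$-statistics with kernels
$$J=H_x(x_1,x_2)H_y(y_1,y_2),\qquad H_x(x_1,x_2)H_y(y_1,y_3),\qquad H_x(x_1,x_2)H_y(y_3,y_4).$$
All three kernels have bounded second moments. The last two have conditional mean zero given any one observation, so $T_2$ and $T_3$ are $O_P(n^{-1})$.

The kernel $J$ defines a positive semidefinite operator of bounded norm on $L^2$ of the joint law. Hence
$$E\{E(J\mid x_1,y_1)\}^2=\|J1\|_2^2\le\|J\|_{op}\langle1,J1\rangle\lesssim\rho .$$
Hoeffding's decomposition gives $T_1=\rho+O_P(\sqrt{\rho/n}+n^{-1})$. The same argument for $(x,x)$ and $(y,y)$ shows that both normalizers tend to one in probability. This proves the first assertion.

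For the second, use $U,V$ from Section S.6. Under (K), $H_x-U$ and $H_y-V$ tend to zero in $L^4$. Since $\max(s_1,s_2)\ge3$, (2) shows that $x\otimes y$ has mean zero and identity covariance.

The only possibly nonzero second-order projection of $T_2$ comes from integrating out the first observation. Its $L^2$ distance from $x_2^TE(xy^T)y_3/\sqrt{pq}=0$ tends to zero. The statistic $T_3$ is completely degenerate. Hence $nT_2$ and $nT_3$ are $o_P(1)$.

The constant and linear parts of $nT_1$ are negligible because $n\rho\to0$. In the degenerate part, we may replace $J$ by the degenerate kernel $J_0=UV$, because $\|J-J_0\|_2\to0$.

Write $z_i=(x_i,y_i)$ and $G=E\{J_0(z_1,z_3)J_0(z_2,z_3)\mid z_1,z_2\}$. We have
$$EJ_0^2=1,\qquad EJ_0^4=O(1),\qquad EG^2=(pq)^{-1}.$$
Theorem 1 of Hall (1984) states that, for a symmetric degenerate kernel with $EJ_0^2=1$ and $EG^2+n^{-1}EJ_0^4\to0$, the $U$-statistic multiplied by $n/\sqrt2$ is asymptotically standard normal. This proves the second assertion.

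It remains to verify the moment condition for the kernels named in Section 4. Under (K), it follows from the $L^4$ approximation above. For the others, note that the moments and exponential moments of $U$ converge to those of a standard normal variable. This gives the condition for $e^U$. By equivalence of norms in finite dimension, it also gives the condition uniformly over polynomials in $U$ of degree at most $D$. $\square$
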